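# HOW FAR ONE BOOTSTRAP SUFFICES: CRITICAL CONSTANTS FOR SHARP UNIFORM BOUNDS AT THE ERDŐS–RÉNYI SCALE

Claude

*Autonomous unpublished manuscript*

We ask when the sup-norm deviation of a kernel estimator from its mean can be recovered from the data, uniformly over all densities below a given bound. We treat the Erdős–Rényi scale, where a window of volume $h$ holds $O(\log(1/h))$ observations on average and the usual bootstraps have the wrong limit. Let $\theta_-<0<\theta_+$ solve $\theta+e^{-\theta}=2$, and measure deviations in units of $\|K\|_\infty\log(1/h)/(nh)$. For density estimators with a nonnegative, compactly supported, regular kernel $K$, we show that the deviation can be estimated with ratio tending to one as soon as it exceeds $\theta_+-1\approx0.8414$. For the downward deviation the corresponding level is $1-\theta_-\approx2.1462$. At every positive level the deviation can be bracketed within a factor $\rho\approx1.0997$. A single bootstrap, with new weights shared by neighbouring observations, attains the last two constants, and also the first for the naive kernel. An explicit statistic attains the first for the other kernels. When the density bound is large enough, all three constants are optimal among stable statistics, namely those insensitive to the loss of one observation per window. Without stability, the first constant still cannot be lowered to $0.09$. For the naive kernel and densities between $m$ and $M$, stable sharp bands exist if and only if $\lim nhm/\log(1/h)\ge2-\theta_+\approx0.1586$.

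Keywords: density estimation, bootstrap, certainty bands, Erdős–Rényi laws, large deviations, loss estimation

Classification: 62G07, 62G09, 62G15, 62G20, 60F10

## 1. KERNEL ESTIMATORS AT THE ERDŐS–RÉNYI SCALE

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathbb R^p\times[-1,1]$. Fix nondegenerate compact boxes $\mathbf I,\mathbf J\subset\mathbb R^p$, with $\mathbf I$ in the interior of $\mathbf J$. For a kernel $K$ and a bandwidth $h=h_n$, put

$$r_n(x)=\frac1{nh}\sum_{i=1}^nY_iK\Big(\frac{x-X_i}{h^{1/p}}\Big).\tag{1}$$

This is the kernel density estimator when $Y=1$, and the numerator of the Nadaraya–Watson estimator in general. We study

$$\mathcal D_n^\pm=\sup_{x\in\mathbf I}\pm\{r_n(x)-\mathbb Er_n(x)\},\qquad\mathcal D_n=\mathcal D_n^+\vee\mathcal D_n^-.\tag{2}$$

Write $L=\log(1/h)$. The following assumptions hold throughout.

$(F)$ The law of $(X,Y)$ belongs to the class $\mathcal P_n$ of laws for which $X$ has a density $f\le M_n$ on $\mathbf J$.

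$(K.1)$ $K$ has compact support, is continuous almost everywhere and integrates to 1. The number $\kappa=\sup|K|$ is finite and equals the essential supremum of $|K|$.

$(K.2)$ The translates and dilates of $K$ form a pointwise measurable class whose $L^2(Q)$ covering numbers are at most $C\varepsilon^{-C}$, for all probability measures $Q$ and $0<\varepsilon<1$.

$(H.1)$ $h\to0$ and $\log n=O(L)$.

$(H.2)$ $M_n$ is bounded, and $c_n:=nhM_n/L\to c\in(0,\infty]$.

Condition $(K.2)$ is discussed in §3.2 of Deheuvels [7]. The usual compactly supported kernels satisfy $(K.1\text{–}2)$. So does the *naive kernel*, the indicator of $[-\frac12,\frac12)^p$.

No continuity is imposed on $f$. **All $o_{\mathbb P}$ statements are uniform over the class of laws under consideration.** Equivalently, they hold along every sequence of laws from that class.

The case $c=\infty$ corresponds to the condition $nh/\log n\to\infty$ of [7]. Our main subject is $c<\infty$. This case arises for a fixed density bound when $h$ is of order $(\log n)/n$. It also arises at ordinary bandwidths in regions where the density is small.

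Put

$$u_n=\frac{\kappa L}{nh},\qquad b=b_n=\begin{cases}1&\text{if }c<\infty,\\ \sqrt{c_n}&\text{if }c=\infty.\end{cases}\tag{3}$$

Let $v_i(x)=\kappa^{-1}Y_iK((x-X_i)/h^{1/p})\in[-1,1]$, and define $v(x)$ in the same way from $(X,Y)$. With $\phi(\theta)=e^\theta-1-\theta$, set

$$H_x(\theta)=\frac nL\,\mathbb E\,\phi\big(\theta v(x)/b\big),\qquad\mathcal R_x^\pm(s)=\sup_{\theta\ge0}\{\theta s-H_x(\pm\theta)\}.\tag{4}$$

Let $\delta=L^{-1/(2p+2)}$ and $G=\mathbf I\cap\delta h^{1/p}\mathbb Z^p$, so that $|G|=e^{(1+o(1))L}$. For a family of functions $\mathcal R=(\mathcal R_x)_{x\in G}$, define

$$t_n[\mathcal R]=\inf\Big\{s>0:\sum_{x\in G}e^{-L\mathcal R_x(s)}\le1\Big\}.\tag{5}$$

The next result is a uniform version, in probability, of limit laws that go back to Erdős and Rényi [12] and Deheuvels and Mason [9].

**Theorem 1.1.** As $n\to\infty$,

$$\mathcal D_n^\pm=\big(t_n[\mathcal R^\pm]+o_{\mathbb P}(1)\big)\,b_nu_n.\tag{6}$$

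For example, let $c<\infty$ and $Y=1$, take the naive kernel, and let $f$ be constant on $\mathbf J$ with $nhf/L\to\lambda>0$. Then $\mathcal D_n^\pm/u_n\to t^\pm(\lambda,1)$, where

$$t^\pm(\lambda,a)=\inf_{\theta>0}\frac{a+\lambda\phi(\pm\theta)}\theta=\sup\{s\ge0:\ell(\lambda\pm s,\lambda)\le a\}.\tag{7}$$

Here $\ell(z,\lambda)=z\log(z/\lambda)-z+\lambda$ for $z\ge0$, and $\ell(z,\lambda)=\infty$ for $z<0$.

In general, (6) depends on the mean content of every window. When $c<\infty$, the largest errors in estimating these means are of the same order as the means. It is therefore not clear that (6) can be evaluated from the data at all.

## 2. RESAMPLED ESTIMATORS

Deheuvels and Derzko [8] and Deheuvels [7] showed that one bootstrap replicate of $\mathcal D_n$ is asymptotically equivalent to $\mathcal D_n$, for continuous densities and $nh/\log n\to\infty$. This yields their sharp *certainty bands*. Finer approximations are due to Neumann [20] and Chernozhukov, Chetverikov and Kato [4]; see [3, 5] for recent developments. That theory does not reach $nh=O(\log n)$, where the Gaussian approximation is wrong at first order. Data-dependent bounds that allow sparse counts are given by Maillard and Saumard [17] and, for discrete laws, in [15, 6]. They do not identify the exact leading constant.

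We begin by noting that the classical schemes fail when $c<\infty$. Given weights $Z_i$, let $r_n^*$ be (1) with $Y_i$ replaced by $Z_iY_i$. The *bootstrap deviations* are the quantities (2) with $r_n^*-r_n$ in place of $r_n-\mathbb Er_n$.

**Proposition 2.1.** Consider the example following Theorem 1.1.

(a) For Efron's weights [11], the ratio of the two-sided bootstrap deviation to $\mathcal D_n$ tends in probability to a constant greater than 1.

(b) Let the weights be iid, with mean 1, variance 1 and all exponential moments finite. They may be normalized by their average, as in [19]. Then the ratio tends to a constant different from 1, for all $\lambda$ outside a discrete subset of $(0,\infty)$.

For $\lambda=1$ the limits are about $1.11$ for Efron's weights, $0.96$ for Gaussian weights, and $0.88$ for weights uniform on $\{0,2\}$.

Let $c<\infty$. A possibly randomized statistic $T_n$ is *sharp above $\tau$* for $\mathcal D_n$ if

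$$\mathcal D_n-o_{\mathbb P}(u_n)\le T_n\le(\mathcal D_n\vee\tau u_n)+o_{\mathbb P}(u_n).\tag{8}$$

Such a statistic is always an upper bound at first order, and it is exact whenever the deviation exceeds $\tau u_n$. We say that $T_n$ is *within the factor $r$* if

$$\mathcal D_n-o_{\mathbb P}(u_n)\le T_n\le r\mathcal D_n+o_{\mathbb P}(u_n).\tag{9}$$

The same definitions apply to $\mathcal D_n^\pm$.

Call two samples *adjacent* if one is obtained from the other by moving out of $\mathbf J$ at most one observation from each cube of the lattice $h^{1/p}\mathbb Z^p$. A statistic is *stable* if, with its auxiliary randomness held fixed, its largest change between adjacent samples is $o_{\mathbb P}(u_n)$. The deviation $\mathcal D_n$ itself changes by only $O(u_n/L)$.

Our weights are suggested by the identity $\mathbb Ee^{\theta(N-\mathbb EN)}=\mathbb E(e^\theta-\theta)^N$ for a Poisson variable $N$. It shows that an ideal centered weight would have cumulant generating function $\Lambda(\theta)=\log(e^\theta-\theta)$. No random variable has this property: one can match three moments, as in Mammen [18], but not four. However,

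$$\Lambda''(\theta)=\frac{e^\theta(2-\theta-e^{-\theta})}{(e^\theta-\theta)^2}.\tag{10}$$

Thus $\Lambda$ is convex between the roots $\theta_-\approx-1.1462$ and $\theta_+\approx1.8414$ of $\theta+e^{-\theta}=2$, and concave outside. On the convex part, $\Lambda$ can be imitated by giving one weight to many neighbouring observations. Define

$$\tau_+=\theta_+-1\approx0.8414,\qquad\tau_-=1-\theta_-\approx2.1462,\qquad\lambda_\pm=2-\theta_\pm,\tag{11}$$

$$\rho=\max_{\theta\ge1}\frac{1-\Lambda(1)+\Lambda(\theta)}\theta\approx1.0997.\tag{12}$$

One checks that $\Lambda'(1)=1$, $\Lambda'(\theta_\pm)=\pm1/\tau_\pm$ and $t^\pm(\lambda_\pm,1)=\tau_\pm$. For $\beta\in\{1,\theta_+\}$, let $\Lambda_\beta$ be the convex function that equals $\Lambda$ on $[\theta_-,\beta]$ and follows the tangent lines outside this interval.

$(R_\beta)$ Partition $\mathbb R^p\times[-1,1]$ into cells, each the product of a lattice cube of side $\delta h^{1/p}$ and one of $\lceil2/\delta\rceil$ equal intervals. Independently for each cell, draw a fair sign $\sigma$ and a standard exponential variable $E$. If the cell holds $N\ge1$ observations, give each of them the weight $1+W_N$, where

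$$W_N=\sigma\inf_{\theta>0}\frac{E/N+\Lambda_\beta(\sigma\theta)}\theta.\tag{13}$$

These weights lie in $[0.53,2.19]$. They depend neither on the kernel nor on $M_n$. We write $\mathcal D_n^{*\pm}$ and $\mathcal D_n^*$ for the bootstrap deviations under $(R_{\theta_+})$, and $\mathcal D_n^{**}$ for the two-sided bootstrap deviation under $(R_1)$.

**Theorem 2.2.** If $c=\infty$, then $\mathcal D_n^*=\mathcal D_n+o_{\mathbb P}\big(\sqrt{M_nL/(nh)}\big)$. If $c<\infty$, the above statistics are stable and have the following properties.

(a) $\mathcal D_n^{*+}$, $\mathcal D_n^{*-}$ and $\mathcal D_n^*$ are sharp above $\tau_-$ for $\mathcal D_n^+$, $\mathcal D_n^-$ and $\mathcal D_n$, respectively.

(b) If $K\ge0$ and $Y\ge0$, then $\mathcal D_n^*$ is sharp above $2/\theta_+\approx1.0861$. If $K$ is the naive kernel and $Y\in\{0,1\}$, it is sharp above $\tau_+$.

(c) If $K\ge0$ and $Y\ge0$, then $\rho\,\mathcal D_n^{**}$ is within the factor $\rho$.

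The level $\tau_+$ can be reached for every nonnegative kernel by a statistic that treats each window as a whole. Draw independent standard exponential variables $E_x$, $x\in G$, and put

$$\widehat S(x)=\inf_{0<\theta\le3}\ \max_{0\le\mu\le1}\frac{E_x+\sum_i\log\{1+\mu\phi(\theta v_i(x))\}}{\mu\theta+(1-\mu)/\tau_+},\qquad\widehat{\mathcal D}_n=\frac\kappa{nh}\max_{x\in G}\widehat S(x).\tag{14}$$

**Theorem 2.3.** Let $c<\infty$, $K\ge0$ and $Y\ge0$. Then $\widehat{\mathcal D}_n$ is stable, and
$$\widehat{\mathcal D}_n=(\mathcal D_n\vee\tau_+u_n)+o_{\mathbb P}(u_n).$$

The loss of convexity in (10) limits every stable procedure in the same way.

**Theorem 2.4.** Let $Y=1$ and $K\ge0$. Each statement below holds for all sufficiently large finite $c$. How large depends on $K$ and on the number $\tau$ or $r$ in the statement.

(a) If $\tau<\tau_+$, no stable statistic is sharp above $\tau$ for $\mathcal D_n$.

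(b) If $\tau<\tau_-$, no stable statistic is sharp above $\tau$ for $\mathcal D_n^-$.

(c) If $r<\rho$, no stable statistic is within the factor $r$ for $\mathcal D_n$.

(d) No statistic, stable or not, is sharp above $0.09$ for $\mathcal D_n$.

The three critical constants thus depend neither on the dimension nor on the shape of the kernel. For the naive kernel, the first two translate into exact bandwidth conditions.

**Corollary 2.5.** Let $Y=1$, let $K$ be the naive kernel, and suppose that $nh/\log(1/h)\to\gamma\in(0,\infty)$. Consider the densities with $m\le f\le M$ on $\mathbf J$, where $0<m<M$ and $m|\mathbf J|<1$.

(a) A stable statistic with $T_n/\mathcal D_n\to1$ in probability, uniformly over this class, exists if and only if $\gamma m\ge\lambda_+\approx0.1586$.

(b) Suppose also that $\gamma M>1$. The same is possible for $\mathcal D_n^-$ if and only if $\gamma m\ge\lambda_-\approx3.1462$.

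Whenever such a statistic exists, one bootstrap drawn from $(R_{\theta_+})$ provides it.

**Remark 2.6.** The lower bounds concern uniform validity. For one fixed continuous density, the limit in (6) can be estimated from an oversmoothed pilot. For arbitrary statistics, we show only that the critical level for $\mathcal D_n$ lies between $0.09$ and $\tau_+$; its value is left open. As in [7], deviations are taken about the mean. We do not treat the Nadaraya–Watson ratio.

**Remark 2.7.** Weights shared within groups are familiar from the wild cluster bootstrap [2], where they preserve dependence. Here the data are independent, and sharing enlarges the set of attainable large deviation rates. The use of $z^N$ to estimate exponentials of a Poisson mean goes back at least to Good and Toulmin [14]. Our lower bounds compare two mixtures, in the tradition of [16].

## 3. PROOFS

### 3.1. The general setup

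Fix any sequence of laws from $\mathcal P_n$. The letter $C$ denotes constants independent of $n$, of $x$ and of that sequence. Put

$$S(x)=\sum_iv_i(x)-n\mathbb Ev(x),\qquad S^*(x)=\sum_i(Z_i-1)v_i(x).$$

The deviations are $u_n/L$ times the suprema of $\pm S$ and $\pm S^*$. By $(F)$,

$$n\mathbb P(v(x)\ne0)\le Cb^2L\qquad(x\in\mathbf I).\tag{15}$$

**Lemma 3.1.** We have $-1/\tau_-\le W_N\le1/\tau_+$ and $NW_N^2\le CE$. For $y\in\mathbb R$ and $0<\varepsilon<1$,

$$\tfrac12e^{N\Lambda_\beta(y)}\le\mathbb Ee^{yNW_N}\le\varepsilon^{-1}e^{N\Lambda_\beta(y/(1-\varepsilon))}.\tag{16}$$

Deleting one observation changes each of $S(x)$, $S^*(x)$ and $\widehat S(x)$ by at most 6. It leaves them unchanged if the observation is farther than $Ch^{1/p}$ from $x$.

*Proof.* Let $\theta\to\infty$ in (13) for the first bound, and use $\Lambda_\beta(\theta)\le C\theta^2$ for the second.

If $\sigma y>0$, the choice $\theta=|y|/(1-\varepsilon)$ gives $yNW_N\le(1-\varepsilon)E+N\Lambda_\beta(y/(1-\varepsilon))$. This inequality is trivial if $\sigma y\le0$, and it yields the upper bound in (16). For $y>0$ and $z=\Lambda_\beta'(y)$, convexity and (13) give
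$$\mathbb P(W_N\ge z)=\tfrac12e^{-N(yz-\Lambda_\beta(y))}.$$
The lower bound follows, and the case $y<0$ is analogous.

Since $0\le\Lambda_\beta(\sigma\theta)/\theta\le1/\tau_+$, we have $|NW_N-(N-1)W_{N-1}|\le1/\tau_+$ for $N\ge2$. A deletion therefore changes the contribution of a cell to $S^*(x)$ by at most $3/\tau_+$. One observation contributes at most $\phi(\theta)/\theta\le\phi(3)/3<6$ to the ratio in (14). $\square$

This proves all the stability assertions.

**Lemma 3.2.** At a cost of $o_{\mathbb P}(bL)$ in the suprema of $\pm S$, $\pm S^*$ and $\widehat S$, we may use a Poisson number of observations with mean $n$, and restrict $x$ to $G$.

*Proof.* Poissonization adds or deletes $O_{\mathbb P}(\sqrt n)$ observations. Among any $O(\sqrt n)$ given observations, the number in a cube of side $h^{1/p}$ near $\mathbf I$ is binomial, with mean $\bar m=O(\sqrt n\,hM_n)=o(bL)$. There are $O(e^L)$ such lattice cubes. The tail bound $(e\bar m/k)^k$, with $k=\varepsilon bL$, shows that the largest count is $o_{\mathbb P}(bL)$. Lemma 3.1 gives the first claim.

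Let $\omega_i(x)$ be the oscillation of $K/\kappa$ on the open cube of side $4\delta$ centered at $(x-X_i)/h^{1/p}$. By $(K.1)$ and bounded convergence,

$$\max_{x\in G}n\mathbb E\omega_1(x)=o(b^2L).\tag{17}$$

Hence $\log\mathbb E\exp\{a\sum_i\omega_i(x)\}=o(b^2L)$ for every fixed $a>0$. A union bound gives $\max_G\sum_i\omega_i(x)=o_{\mathbb P}(b^2L)$.

Let $x'\in\mathbf I$ be within sup-distance $\delta h^{1/p}$ of $x\in G$. Only $O(\delta^{-p-1})=O(\sqrt L)$ cells lie within $Ch^{1/p}$ of $x$. The sum of their exponential variables is $O_{\mathbb P}(L)$, uniformly over $G$. By Lemma 3.1 and the Cauchy–Schwarz inequality,
$$|S^*(x')-S^*(x)|^2\le O_{\mathbb P}(L)\sum_i\omega_i(x)^2=o_{\mathbb P}(b^2L^2).$$

If $c<\infty$, then $|S(x')-S(x)|\le\sum_i\omega_i(x)+n\mathbb E\omega_1(x)=o_{\mathbb P}(L)$.

If $c=\infty$, we apply Theorem 2.1 of [13] to the original sample. For a bounded class with polynomial covering numbers and second moments at most $\varsigma^2\le1$, it bounds the expected supremum of the centered sums by
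$$C\big\{\sqrt{n\varsigma^2\log(C/\varsigma)}+\log(C/\varsigma)\big\}.$$
For the functions $v(x')-v(x)$, (17) allows $1\le n\varsigma^2=o(b^2L)$. By $(H.1)$, the bound is $o(bL)+O(L)=o(bL)$. $\square$

Until the end of §3.3 the sample is Poissonized. The grid $G$ then splits into $O(\delta^{-p})=e^{o(L)}$ classes, within each of which the variables $S(x)$ are independent. The same holds for $S^*$ and $\widehat S$.

**Lemma 3.3.** Let $(\xi_x)_{x\in G}$ have this independence property, with $\max_G\xi_x\ge-o_{\mathbb P}(1)$. Suppose that $\mathcal R_x(s)/s$ is nondecreasing and $\mathcal R_x(s)\ge(s\wedge s^2)/C$. Suppose also that, for all fixed $0<s<s'$ and uniformly in $x$,

$$\mathbb P(\xi_x\ge s')\le e^{o(L)}\big\{e^{-L\mathcal R_x(s)}+e^{-2L}\big\},\qquad e^{-L\mathcal R_x(s')}\le e^{o(L)}\big\{\mathbb P(\xi_x\ge s)+e^{-2L}\big\}.\tag{18}$$

Then $\max_G\xi_x=t_n[\mathcal R]+o_{\mathbb P}(1)$.

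*Proof.* Let $\Sigma(s)$ be the sum in (5). For $s<s'$, the assumptions on $\mathcal R$ give $\Sigma(s')\le e^{-\eta L}\Sigma(s)$, with $\eta=\eta(s,s')>0$. They also show that $t_n[\mathcal R]$ is bounded. Passing to a subsequence, assume that it tends to $t$.

If $s>t$, then $\Sigma$ is exponentially small in $L$ at any point of $(t,s)$. By (18), $\sum_x\mathbb P(\xi_x\ge s)\to0$.

If $0<s<t$, then $\Sigma$ is exponentially large at any point of $(s,t)$. By (18), so is $\sum_x\mathbb P(\xi_x\ge s)$. The sum over one of the classes then tends to infinity, and independence gives $\mathbb P(\max_G\xi_x\ge s)\to1$. $\square$

The same inequality for $\Sigma$, together with $|G|=e^{(1+o(1))L}$, shows that for fixed $\tau>0$

$$t_n\big[\mathcal R_x(s)\wedge(bs/\tau)\big]=t_n[\mathcal R]\vee(\tau/b)+o(1).\tag{19}$$

**Lemma 3.4.** Let $(\xi_x)$ have the independence property. Let $H_x$ be any convex functions with $H_x(0)=H_x'(0)=0$, whose derivatives are Lipschitz on compact sets, uniformly in $n$ and $x$. Suppose that, for every $\theta\in\mathbb R$,
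$$L^{-1}\log\mathbb Ee^{L\theta\xi_x}=H_x(\theta)+o(1)\quad\text{uniformly in }x.$$
Then Lemma 3.3 applies with $\mathcal R_x(s)=\sup_{\theta\ge0}\{\theta s-H_x(\theta)\}$.

*Proof.* All conditions except (18) follow from convexity and the bound $H_x(\theta)\le C\theta^2$ for $|\theta|\le1$. It suffices to check (18) along sequences $x_n$ for which $H_{x_n}$ and $H_{x_n}'$ converge locally uniformly, say to $H$ and $H'$.

The limit $H$ is finite and differentiable. By the Gärtner–Ellis theorem ([10], Theorem 2.3.6), $\xi_{x_n}$ satisfies the large deviation principle with speed $L$ and rate $\mathcal R$, the Legendre transform of $H$.

We have $\liminf\mathcal R_{x_n}(s')\ge\mathcal R(s')$, which gives the second part of (18). The first part is immediate if $\mathcal R(s')=\infty$. Otherwise $H'(\theta)>s$ for some $\theta$. The suprema defining $\mathcal R_{x_n}(s)$ are then attained in a fixed compact set, so $\mathcal R_{x_n}(s)\to\mathcal R(s)\le\mathcal R(s')$. $\square$

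**Proof of Theorem 1.1.** For $\xi_x=S(x)/(bL)$, the exponential formula for Poisson processes gives $\mathbb Ee^{L\theta\xi_x}=e^{LH_x(\theta)}$. By (15), Lemma 3.4 applies to $\xi_x$ and to $-\xi_x$. $\square$

**Proof of Proposition 2.1.** For iid weights, put $W=Z_1-1$ and $\chi(\theta)=\mathbb Ee^{\theta W}-1$. Since $\mathbb Ee^{a|W|}<\infty$ for all $a$, the exponential bounds in Lemma 3.2 remain valid with each term multiplied by $|Z_i-1|$. So we may again Poissonize and discretize. Normalization multiplies $r_n^*$ by $1+O_{\mathbb P}(n^{-1/2})$, which is negligible.

Efron's weights differ from iid Poisson weights of mean 1 by $O_{\mathbb P}(\sqrt n)$ draws from the sample. All windows have empirical mass $O_{\mathbb P}(L/n)$, so the largest number of these draws in one window is $o_{\mathbb P}(L)$.

By Lemma 3.4, the bootstrap deviation divided by $u_n$ tends to $\lambda\max_\pm\Phi_\pm(1/\lambda)$, where
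$$\Phi_\pm(a)=\inf_{\theta>0}\{a+\chi(\pm\theta)\}/\theta.$$
The limit of $\mathcal D_n/u_n$ is $\lambda\Phi(1/\lambda)$, with $\Phi$ defined in the same way from $\phi(\theta)$. For Poisson weights, $\chi=e^\phi-1>\phi$ on $(0,\infty)$. This proves (a).

The functions $\Phi_\pm$ and $\Phi$ are analytic on $(0,\infty)$, by the implicit function theorem. By Legendre duality they determine $\chi(\pm\theta)$ and $\phi(\theta)$ for $\theta\ge0$. If (b) failed, we would thus have $\chi(\pm\theta)\equiv\phi(\theta)$ for one choice of sign. Then $\mathbb EW^2=|\mathbb EW^3|=\mathbb EW^4=1$. The even moments force $W^2=1$, whence $\mathbb EW^3=\mathbb EW=0$, a contradiction. $\square$

### 3.2. Proof of Theorem 2.2

Let $\widetilde H_x$ and $\widetilde{\mathcal R}_x^\pm$ be defined by (4), with $\phi$ replaced by $\phi_\beta=e^{\Lambda_\beta}-1$. We first show that Lemma 3.4 applies to $S^*(x)/(bL)$ and $\widetilde H_x$.

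A cell with $N$ observations contributes $NW_N\bar v$ to $S^*(x)$, where $\bar v$ is the average of the $v_i(x)$ in that cell. At most $k=O(\sqrt L)$ cells contribute. Condition on the sample, and apply (16) and then Jensen's inequality for $\Lambda_\beta$ in each cell. Taking expectations gives
$$\mathbb Ee^{\theta S^*(x)/b}\le\varepsilon^{-k}\exp\big\{L\widetilde H_x(\theta/(1-\varepsilon))\big\}.$$

For the reverse bound, consider the closed convex hull of the values that $v(x)$ can take on a cell. Let $v^\circ$ be its point nearest to 0. Then $\Lambda_\beta(\theta\bar v/b)\ge\Lambda_\beta(\theta v^\circ/b)$. Viewing $v^\circ$ as a function of $(X,Y)$, we obtain from (16)
$$\mathbb Ee^{\theta S^*(x)/b}\ge2^{-k}\exp\{n\mathbb E\phi_\beta(\theta v^\circ/b)\}.$$
For fixed $\theta$, the exponent differs from $L\widetilde H_x(\theta)$ by at most $Cnb^{-2}\mathbb E|v(x)-v^\circ|$. This is $o(L)$, by (15), (17) and $\delta\to0$.

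As $\varepsilon$ is arbitrary, Lemma 3.4 applies. The one-sided bootstrap deviations are therefore $(t_n[\widetilde{\mathcal R}^\pm]+o_{\mathbb P}(1))bu_n$.

It remains to compare the rates. Put

$$A(y)=1-\frac{\phi(y)}{y\phi'(y)}=\frac1{1-e^{-y}}-\frac1y=\frac12+\sum_{j\ge1}\frac{2y}{y^2+4\pi^2j^2}.\tag{20}$$

This is the mean of the density proportional to $e^{yz}$ on $0\le z\le1$, so $A$ is increasing. The series shows that $A'\le1/12$. Also $|\theta_\pm|A(\theta_\pm)=1/\tau_\pm$.

Fix $\theta_0>0$, and let $A_0$ be a lower bound for $A(\theta_0v)$ over the nonzero values $v$ of $v(x)$. By (20), $H_x(b\theta_0)\le(1-A_0)b\theta_0H_x'(b\theta_0)$. Consequently

$$H_x'(b\theta_0)\le s\quad\Longrightarrow\quad b\theta_0s-H_x(b\theta_0)\ge\theta_0A_0\,bs.\tag{21}$$

Take $\beta=\theta_+$. By (10), $\phi_\beta\ge\phi$, so $\widetilde{\mathcal R}_x^+\le\mathcal R_x^+$. Suppose that $\theta_0v(x)$ always lies in $[\theta_-,\theta_+]$. Then $\widetilde H_x=H_x$ on $[0,b\theta_0]$. If $H_x'(b\theta_0)>s$, both rates are attained on this interval and coincide. Otherwise (21) applies. With $\tau=1/(\theta_0A_0)$, we obtain
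$$\mathcal R_x^+(s)\wedge(bs/\tau)\le\widetilde{\mathcal R}_x^+(s)\le\mathcal R_x^+(s).$$
By (19),
$$t_n[\mathcal R^+]\le t_n[\widetilde{\mathcal R}^+]\le t_n[\mathcal R^+]\vee(\tau/b)+o(1).$$
The following choices are admissible.

| Values of $v(x)$ | $\theta_0$ | $A_0$ | $\tau$ |
|---|---|---|---|
| $[-1,1]$ | $-\theta_-$ | $A(\theta_-)$ | $\tau_-$ |
| $[0,1]$ | $\theta_+$ | $1/2$ | $2/\theta_+$ |
| $\{0,1\}$ | $\theta_+$ | $A(\theta_+)$ | $\tau_+$ |

The first row applies to $-v$ as well. It proves (a), and also the statement for $c=\infty$, where $b\to\infty$.

For $y\ge0$ we have $\phi(-y)\le\phi(y)$. The same holds for $\phi_\beta$, with either value of $\beta$, because $\Lambda_\beta'(y)\ge1>|\Lambda_\beta'(-y)|$ for $y\ge1$. Hence, when $v\ge0$, the two-sided deviations agree with the upward ones up to $o_{\mathbb P}(u_n)$. The other two rows now prove (b).

Finally take $\beta=1$. For $y\ge1$, we have $\Lambda_1(y)=y-1+\Lambda(1)$ and $\Lambda'(y)\ge1$. With (12), this gives
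$$\Lambda_1(y)\le\Lambda(y)\le\Lambda_1(\rho y)\qquad(y\ge0).$$
Therefore $t_n[\widetilde{\mathcal R}^+]\le t_n[\mathcal R^+]\le\rho\,t_n[\widetilde{\mathcal R}^+]$ when $v\ge0$. This proves (c). $\square$

### 3.3. Arbitrary nonnegative kernels

Here $b=1$. Fix $s>0$ and put $w=1/\tau_+=\theta_+A(\theta_+)$. For a finite measure $\nu$ on $(0,1]$, write $|\nu|$ for its mass and set
$$\mathcal R(\nu)=\sup_{\theta\ge0}\Big\{\theta s-\int\phi(\theta v)\,\nu(dv)\Big\}.$$
The next lemma explains why the critical level does not depend on the kernel.

**Lemma 3.5.** Let $\nu\ne0$, let $g$ be bounded and measurable, and put $\nu_r=e^{rg}\nu$. Then
$$\Gamma(r)=\{\mathcal R(\nu_r)\wedge ws\}-|\nu_r|$$
is concave on $\mathbb R$.

*Proof.* Write $\Gamma=\Gamma_1\wedge\Gamma_2$, where $\Gamma_1(r)=ws-|\nu_r|$ is concave and
$$\Gamma_2(r)=\sup_{\theta\ge0}\Big\{\theta s-\int(e^{\theta v}-\theta v)\,d\nu_r\Big\}.$$
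The maximizer $\theta=\theta(r)>0$ is unique and smooth in $r$.

It suffices to prove that $\Gamma_2''(r)\le0$ whenever $\mathcal R(\nu_r)\le ws$. Indeed, $\Gamma$ is then touched from above at each point by a smooth function with nonpositive second derivative at that point. Thus $\Gamma(r)-\varepsilon r^2$ minus an affine function never has a local minimum, for any $\varepsilon>0$. This implies concavity.

With $y=\theta v$, differentiation gives
$$\Gamma_2''(r)=-\int g^2(e^y-y)\,d\nu_r+\frac{\big(\int gv(e^y-1)\,d\nu_r\big)^2}{\int v^2e^y\,d\nu_r}.$$
By the Cauchy–Schwarz inequality, this is nonpositive if
$$\int v^2\Big\{e^y-\frac{(e^y-1)^2}{e^y-y}\Big\}d\nu_r\ge0.$$
Optimality of $\theta$ makes $\pi=s^{-1}v(e^y-1)\nu_r$ a probability measure. The last condition reads $\int q(y)\,d\pi\ge0$, where
$$q(y)=\frac{y\,(2-y-e^{-y})}{(1-e^{-y})(e^y-y)}.$$
It is immediate if $\theta\le\theta_+$.

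Let $\theta>\theta_+$. By (20), the hypothesis $\mathcal R(\nu_r)\le ws$ reads $\int A(y)\,d\pi\le w/\theta$. So it is enough to show that

$$q(y)\ge2\{w/\theta-A(y)\}\qquad(0<y\le\theta).\tag{22}$$

Suppose first that $y\le\theta_+$. The right side of (22) is at most $2\{A(\theta_+)-A(y)\}\le(\theta_+-y)/6$. By concavity, $2-y-e^{-y}\ge(\theta_+-y)/\theta_+\ge(\theta_+-y)/2$. Moreover,
$$\frac y{1-e^{-y}}\ge1+\frac y2\ge\frac{e^y-y}3\qquad(0<y\le2).$$
The first inequality follows from (20). The second follows by convexity from the cases $y=0$ and $y=2$. Hence $q(y)\ge(\theta_+-y)/6$, as required.

Suppose next that $y>\theta_+$. Then $y+e^{-y}-2\le(1-e^{-y})(y-\theta_+)$ and $e^y-y\ge1+y^2/2+y^3/6\ge y^2$. Hence $q(y)\ge-(y-\theta_+)/y$. On the other hand, $yA(y)-w\ge(y-\theta_+)A(\theta_+)\ge(y-\theta_+)/2$. Since $y\le\theta$, the right side of (22) is at most $-(y-\theta_+)/y$. $\square$

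**Proof of Theorem 2.3.** The nonzero values $v_i(x)$ form a Poisson process on $(0,1]$. Write its intensity as $L\nu$. Then $|\nu|\le C$ and $\mathcal R(\nu)=\mathcal R_x^+(s)$. Let $\widehat\nu$ be its counting measure divided by $L$. For a finite measure $\zeta$, put

$$F_\zeta(\theta,\mu)=\mu\theta s+(1-\mu)ws-\int\log\{1+\mu\phi(\theta v)\}\,d\zeta,\qquad\mathcal J(\zeta)=\sup_{0<\theta\le3}\min_{0\le\mu\le1}F_\zeta(\theta,\mu).$$

Then $0\le\mathcal J\le ws$. By (14), $\widehat S(x)\ge Ls$ if and only if $E_x\ge L\mathcal J(\widehat\nu)$. We claim that, uniformly in $x$,

$$\mathbb P(\widehat S(x)\ge Ls)=\mathbb Ee^{-L\mathcal J(\widehat\nu)}=\exp\big\{-L\,(\mathcal R(\nu)\wedge ws)+o(L)\big\}.\tag{23}$$

The theorem follows from (23), Lemma 3.3, (19) and Theorem 1.1.

*Upper bound.* Fix $\theta\in(0,3]$. The exponential formula gives
$$\mathbb Ee^{-LF_{\widehat\nu}(\theta,\mu)}=\exp\big\{-L[\mu(\theta s-H_x(\theta))+(1-\mu)ws]\big\}.$$
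Rounding $\mu$ up to a multiple of $1/\lceil L\rceil$ increases $LF_{\widehat\nu}$ by at most $C$. Summing over these multiples, we obtain
$$\mathbb Ee^{-L\mathcal J(\widehat\nu)}\le CL\exp\big\{-L[(\theta s-H_x(\theta))\wedge ws]\big\}.$$
If $H_x'(3)>s$, choose the maximizer of $\theta s-H_x(\theta)$. Otherwise choose $\theta=3$; then (21), with $A_0=1/2$, gives $3s-H_x(3)\ge3s/2>ws$.

*Lower bound.* Since $\mathcal J\le ws$, we may assume that $\mathcal R(\nu)<ws$. As just seen, the supremum defining $\mathcal R(\nu)$ is then attained at some $\theta_0\in(0,3)$. Put $\zeta=e^{\Lambda(\theta_0v)}\nu$. We show that

$$\mathcal J(\zeta)\le\theta_0s-\int\Lambda(\theta_0v)\,d\zeta.\tag{24}$$

Fix $\theta$, and let $\mu$ minimize $F_\zeta(\theta,\cdot)$ on $[0,1]$. Apply Lemma 3.5 with
$$g(v)=\Lambda(\theta_0v)-\log\{1+\mu\phi(\theta v)\},$$
so that $\zeta=\{1+\mu\phi(\theta v)\}\nu_1$. We have $\Gamma(0)=\theta_0s-|\zeta|$ and $\Gamma'(0)=-\int g\,d\zeta$. Concavity gives $\Gamma(1)+|\zeta|\le\theta_0s-\int g\,d\zeta$.

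Put $z=\theta s-\int\phi(\theta v)\,d\nu_1\le\mathcal R(\nu_1)$. The derivative of $F_\zeta(\theta,\cdot)$ at $\mu$ is $z-ws$. Optimality of $\mu$ therefore yields
$$\mu z+(1-\mu)ws=z\wedge ws\le\Gamma(1)+|\nu_1|.$$
Add $\mu\int\phi(\theta v)\,d\nu_1=|\zeta|-|\nu_1|$ to both sides. This gives
$$\mu\theta s+(1-\mu)ws\le\theta_0s-\int g\,d\zeta,$$
and (24) follows from the definition of $g$.

Now change the intensity from $L\nu$ to $L\zeta$. The old law has density $\exp\{LH_x(\theta_0)-L\int\Lambda(\theta_0v)\,d\widehat\nu\}$ with respect to the new one. The functions $\log\{1+\mu\phi(\theta v)\}$, with $\theta\le3$ and $\mu\le1$, form a totally bounded family in the uniform norm. By Chebyshev's inequality, under the new law their integrals against $\widehat\nu-\zeta$ tend to 0 in probability, uniformly over the family and over $x$. Using (24),
$$\mathbb Ee^{-L\mathcal J(\widehat\nu)}\ge\exp\Big\{-L\Big[\mathcal J(\zeta)+\int\Lambda(\theta_0v)\,d\zeta-H_x(\theta_0)+o(1)\Big]\Big\}\ge e^{-L(\mathcal R(\nu)+o(1))}.$$
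This proves (23). $\square$

### 3.4. Lower bounds

Let $Y=1$ and $K\ge0$. Given $\varepsilon>0$, $(K.1)$ provides a cube $Q$ on which $K\ge(1-\varepsilon)\kappa$. Choose $d=\lfloor e^L/L\rfloor$ points $x_j\in G$, and call the cubes $Q_j=x_j-h^{1/p}Q$ *sites*. We place them so far apart that no kernel window and no lattice cube of side $h^{1/p}$ meets two sites.

Fix numbers $0<\lambda_1<\lambda_3<\lambda_2$ and $a_2,a_3\in(0,1)$. Put $a_1=1$ and $\pi_i=e^{(a_i-1)L}$. A site of *type* $i$ carries the mass $\lambda_iL/n$, spread uniformly. The rest of $\mathbf J$ carries a constant density $m_0$, which is 0 except in the proof of Corollary 2.5. The remaining mass lies outside $\mathbf J$ and has a fixed shape. These laws belong to $\mathcal P_n$ for large $n$ if $c>\lambda_2/|Q|$.

We assign the types independently, according to one of two priors.

- Under prior 0, a site has type 2 with probability $\pi_2$, and type 1 otherwise.
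- Under prior 1, it has type 2 with probability $\pi_2$, type 3 with probability $\pi_3$, and type 1 otherwise.

With probability tending to 1, each type $i$ allowed by the prior occupies $e^{(a_i+o(1))L}$ sites. For $\theta\ge0$, a window meeting a site of type $i$ has $H_x(\pm\theta)\le\lambda_i\phi(\pm\theta)$. At the corresponding point $x_j$ we have $H_{x_j}(\pm\theta)\ge\lambda_i\phi(\pm(1-\varepsilon)\theta)$. Each site meets $e^{o(L)}$ windows indexed by $G$. Theorem 1.1 thus gives

$$\begin{aligned}\mathcal D_n^\pm/u_n&\le\max_{i=1,2}t^\pm(\lambda_i,a_i)+o_{\mathbb P}(1)&&\text{under prior 0},\\ \mathcal D_n^\pm/u_n&\ge(1-\varepsilon)\,t^\pm(\lambda_3,a_3)-o_{\mathbb P}(1)&&\text{under prior 1}.\end{aligned}\tag{25}$$

The bounds with the plus sign also hold for $\mathcal D_n$.

We next reduce the sample to the site counts. The sites have total mass $\eta_n=O(1/(nh))\to0$. Condition on the types and on the observations in the rest of $\mathbf J$, whose law does not depend on the types. The total count in the sites is then binomial, with success probability $O(\eta_n)$ and mean $n\eta_n(1+O_{\mathbb P}(n^{-1/2}))$.

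The total variation distance from a binomial law to the Poisson law of the same mean is at most its success probability [1]. The distance between Poisson laws of means $z,z'$ is at most $|\sqrt z-\sqrt{z'}|$. So, up to $o(1)$ in total variation, the site counts are iid and independent of the observations in the rest of $\mathbf J$. Their laws under the two priors are
$$q_0=(1-\pi_2)\Pi_1+\pi_2\Pi_2,\qquad q_1=q_0+\pi_3(\Pi_3-\Pi_1),$$
where $\Pi_i$ is the Poisson law of mean $\lambda_iL$. Given the counts, the sample is generated in the same way under both priors.

Write $g_i=a_i-\lambda_i$.

**Lemma 3.6.** Define $\alpha\in(0,1)$ by $\lambda_3=\lambda_1^\alpha\lambda_2^{1-\alpha}$. Suppose that

$$g_3<\alpha g_1+(1-\alpha)g_2,\qquad a_3<a_1-\ell(\lambda_3,\lambda_1).\tag{26}$$

Then the samples drawn under the two priors can be coupled so that they are adjacent with probability tending to 1.

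*Proof.* Put $\Delta(k)=\pi_3\sum_{j\le k}\{\Pi_1(j)-\Pi_3(j)\}$, which is nonnegative because $\lambda_1<\lambda_3$. We claim that $\Delta(k)\le q_0(k)$ for all $k$, once $n$ is large.

The first condition in (26) gives, for some $\eta>0$ and all $k$,
$$\pi_3\Pi_3(k)=e^{-\eta L}\,\Pi_1(k)^\alpha\{\pi_2\Pi_2(k)\}^{1-\alpha}\le2e^{-\eta L}q_0(k).$$

- If $k\ge\lambda_3L$, then $\Delta(k)\le\pi_3\sum_{j>k}\Pi_3(j)\le\lambda_3L\,\pi_3\Pi_3(k)$, and the last display applies.
- If $k\le\lambda_1L$, then $\Delta(k)\le\pi_3(k+1)\Pi_1(k)$.
- In between, $\Delta(k)\le\pi_3$, while Stirling's formula gives $\Pi_1(k)\ge e^{-L(\ell(\lambda_3,\lambda_1)+o(1))}$. The second condition in (26) applies.

Since $q_0\ge\Pi_1/2$, the claim follows.

Moving the mass $\Delta(k)$ from $k$ to $k+1$, for every $k$, transforms $q_0$ into $q_1$. Use this coupling independently at each site. The sample under prior 0 is then obtained from the sample under prior 1 by moving at most one point per site out of $\mathbf J$. $\square$

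Under (26), the values of a stable statistic on the two samples thus differ by $o_{\mathbb P}(u_n)$. It remains to choose parameters for which (25) separates the deviations.

**Proof of Theorem 2.4.** (a), (b). Fix the sign. Take $\lambda_1<\lambda_\pm$, with $\lambda_1>1$ for the minus sign, and put $t=t^\pm(\lambda_1,1)$. We have $t>\tau$ if $\lambda_1$ is close enough to $\lambda_\pm$.

For $\lambda$ near $\lambda_1$, let $a(\lambda)=\ell(\lambda\pm t,\lambda)$ and $y=\log(1\pm t/\lambda)$. Then $t^\pm(\lambda,a(\lambda))=t$ and $a(\lambda_1)=1$. Direct computation gives
$$a(\lambda)=\lambda(ye^y-e^y+1),\qquad a'(\lambda)=-\phi(y)<0,\qquad\frac{d^2\{a(\lambda)-\lambda\}}{d(\log\lambda)^2}=\lambda(y+e^{-y}-2).$$
The function $ye^y-e^y+1$ increases with $|y|$ on each half-line, and equals $1/\lambda_\pm$ at $\theta_\pm$. So at $\lambda=\lambda_1$ the number $y$ lies outside $[\theta_-,\theta_+]$. Hence $a(\lambda)-\lambda$ is strictly convex in $\log\lambda$ near $\lambda_1$.

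Take $\lambda_2$ slightly larger than $\lambda_1$, and put $a_2=a(\lambda_2)$ and $\lambda_3=\sqrt{\lambda_1\lambda_2}$. By strict convexity, some $a_3>a(\lambda_3)$ satisfies the first condition in (26). Then $1-a_3\ge(1-a_2)/2$, which is of order $\lambda_2-\lambda_1$. Since $\ell(\lambda_3,\lambda_1)=O((\lambda_2-\lambda_1)^2)$, the second condition holds as well.

Now $t^\pm(\lambda_3,a_3)>t>\tau$. For small $\varepsilon$, (8) and (25) force $T_n/u_n$ to differ under the two priors by a fixed positive amount. By Lemma 3.6, this contradicts stability.

For (c) and (d) we use the plus sign. Conditions (26) are unchanged when all the $\lambda_i$ and $a_i$ are multiplied by one constant, and $t^+$ is multiplied by that constant. We may therefore choose the parameters first and divide them by $a_1$ afterwards. Put
$$g(\lambda)=(1+\lambda)\{\log(1+1/\lambda)-1\},$$
so that $t^+(\lambda,\lambda+g(\lambda))=1$. Take $\lambda_2=1/(e-1)$, $g_1=g(\lambda_1)$ and $g_2=g(\lambda_2)=0$. Types 1 and 2 then have level 1.

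(c) Let $\theta^*>1$ attain the maximum in (12), so that $\Lambda'(\theta^*)=\rho$. Put $\lambda_3=e^{-\Lambda(\theta^*)}<\lambda_2$ and $g_3=\log(\lambda_2/\lambda_3)-\varepsilon$. For $\varepsilon=0$,
$$a_3+\lambda_3\phi(\theta)=\Lambda(\theta^*)-\Lambda(1)+e^{\Lambda(\theta)-\Lambda(\theta^*)}.$$
This convex function is tangent to the line $\rho\theta$ at $\theta^*$. By (7), $t^+(\lambda_3,a_3)\to\rho$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $(1-\varepsilon)t^+(\lambda_3,a_3)>r$.

Now let $\lambda_1\to0$. Then $g_1\sim\log(1/\lambda_1)$, so $\alpha g_1\to\log(\lambda_2/\lambda_3)>g_3$. Also $a_1-\ell(\lambda_3,\lambda_1)\sim(1-\lambda_3)\log(1/\lambda_1)\to\infty$. Thus (26) holds for small $\lambda_1$. By (25) and Lemma 3.6, no stable statistic satisfies (9).

(d) Take $\lambda_1=e^{-12}$, $\lambda_3=0.01$ and $g_3=g(\lambda_3)+0.005$. Then
$$11<g_1<a_1<11.001,\qquad g_3<3.657,\qquad\lambda_3^2\lambda_1^{-3/4}\lambda_2^{-1/4}<0.928.$$
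Consequently

$$B:=2g_3-\tfrac34g_1-\tfrac14g_2+\lambda_3^2\lambda_1^{-3/4}\lambda_2^{-1/4}<0,\qquad2a_3<a_1.\tag{27}$$

Both inequalities survive division of the parameters by $a_1$. After this division, use $q_0\ge\frac12\Pi_1$ and $q_0\ge\frac12\Pi_1^{3/4}(\pi_2\Pi_2)^{1/4}$. Summing an exponential series, we find
$$d\sum_k\frac{\{q_1(k)-q_0(k)\}^2}{q_0(k)}\le e^L\pi_3^2\sum_k\frac{\Pi_1(k)^2+\Pi_3(k)^2}{q_0(k)}\le2e^{(2a_3-1)L}+2e^{BL}\longrightarrow0.$$
So the total variation distance between the laws of the two samples tends to 0.

After the division, types 1 and 2 have a common level greater than $1/11.001>0.09$, and type 3 has a strictly greater level. For small $\varepsilon$, (25) shows that a statistic sharp above $0.09$ would distinguish the two laws. This is impossible. $\square$

**Proof of Corollary 2.5.** Here $M_n=M$ and $c=\gamma M$. Since $f\ge m$ on $\mathbf J$, we have $H_x\ge(\gamma m-o(1))\phi$ for all $x\in G$. By Theorem 1.1,
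$$\mathcal D_n^\pm/u_n\ge t^\pm(\gamma m,1)-o_{\mathbb P}(1).$$
If $\gamma m\ge\lambda_\pm$, then $t^\pm(\gamma m,1)\ge\tau_\pm$. Theorem 2.2 shows that the bootstrap ratio tends to 1.

If $\gamma m<\lambda_\pm$, repeat the proof of Theorem 2.4 (a), (b). Take $Q$ to be the support cube of $K$, $\varepsilon=0$, $m_0=m$, and
$$\gamma m<\lambda_1<\lambda_2<\gamma M\wedge\lambda_\pm,$$
with $\lambda_1>1$ for the minus sign. For large $n$, the densities lie between $m$ and $M$ on $\mathbf J$. The background density is below that of a site of type 1, so (25) is unchanged. Lemma 3.6 then excludes every stable statistic. $\square$
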